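# NO COMPACT RISK DOMAIN FOR TOP-$b$ SELECTION BEYOND FIRST MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The canonical top-$b$ selector keeps the first $b$ successes among $K$ fair routing bits. If the bits are only known to be $r$-wise independent, its worst risk is a linear optimization problem over a polytope of dimension $O(K^b)$. Polynomially many observations suffice to estimate this risk, but the known algorithm takes exponential time, and a compact description of the polytope has been sought. We prove that, for fixed $b,r\ge1$, a polynomial-size linear or semidefinite formulation exists exactly when $r=1$. For every $r\ge2$, exact formulations have size $2^{K^{\Omega(1)}}$ and exact risk computation is NP-hard. This already holds for the first head among pairwise independent fair coins. For $b,r\ge2$, allowing error $\epsilon$ still gives no linear formulation of size $\operatorname{poly}(K,1/\epsilon)$. Under the randomized exponential time hypothesis, it gives no audit with that running time either. For $b\ge6$ and $r\ge5$, the same hypothesis excludes time $2^{O(\epsilon^{-\alpha})}\operatorname{poly}(K)$ for every $\alpha<1/(d+2)$, where $d=\lfloor r/2\rfloor$. The known algorithm has $\alpha=1/d$.

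## 1 INTRODUCTION

A verifier-guided selector retains a few candidates, and routing bits decide how each candidate is scored. An auditor who knows only the low-order statistics of these bits must consider every compatible joint law. Anonymous (2027) determined, up to logarithms, how many fresh observations are needed to estimate the worst compatible risk. The number is polynomial in $1/\epsilon$. Their implementation, however, solves linear programs with $2^{O(\epsilon^{-1/d})}$ variables. They ask for a compact representation of the feasible domain. Their Appendix A.8 leaves a polynomial-size formulation open even for two survivors and pairwise moments.

There are good reasons to expect one. The moments are those of independent fair coins. The selector has only polynomially many outputs. It stops reading after $b$ successes, so the loss says nothing about the remaining bits. The only input that could describe a hard problem is the loss table.

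We show that no compact formulation exists at any breadth and any order $r\ge2$. A loss on rare records can force an optimal law to satisfy linear equations on bits that the selector never reads. The masses of those records then reveal the solutions of the equations. With two survivors, each depth scale can carry a separate equation, and the difficulty survives approximation. At breadth six and order five, a different construction encodes quadratic optimization directly. It shows that the known running time is close to optimal.

### 1.1 RELATED WORK

Sharp probability bounds from finitely many moments are linear programs over nonnegative measures (Prékopa, 1990). They are hard when the moments are part of the input. Pitowsky (1991) proved this for feasibility of pair moments, and Kaski et al. (2026) for optimal union bounds. Those reductions choose the moments. Here the moments are fixed. Several extremal problems under limited independence instead have explicit solutions or small linear programs, including all-ones probabilities and pairwise union bounds (Peled et al., 2011; Ramachandra & Natarajan, 2022).

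The closest work is Anonymous (2027). It defines the selector domain and finds its affine hull. It also shows, at $K=4$, that one natural relaxation is inexact. We know of no earlier superpolynomial lower bound for this domain. Our nested blocks develop the tight prefix sums in their Lemma 21. We also use their count lifting, orthonormal repair and odd-order gate. Positive moment repair is studied more generally by O'Donnell & Zhao (2018).

Formulation lower bounds come from factorizations of slack matrices (Yannakakis, 1991; Gouveia et al., 2013). We use the correlation-polytope results of Fiorini et al. (2015), Braun et al. (2015) and Lee et al. (2015). Such bounds were transferred to subset-sum polytopes by Avis & Tiwary (2015). De Loera & Onn (2006) give an earlier example of a restricted marginal problem that encodes general optimization. Our certificates are gap inequalities in the sense of Laurent & Poljak (1996). The new step is to attain them with exactly fair, $r$-wise independent laws while using only the retained record.

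## 2 PROBLEM BACKGROUND: FROM A RETAINED RECORD TO A FEASIBLE DOMAIN

Take three pairwise independent fair bits and stop at the first high bit. Write $|X|$ for the number of highs. Then

$$4\Pr(X=000)\le \mathbb E(2-|X|)^2=1 .$$

A law attaining this bound must have $|X|=2$ whenever $X\ne000$. Thus a loss that sees only the stopping position imposes an equation on the unread bits. Our constructions control such equations.

For the general problem, let $T_b(x)$ be the set of the first $b$ high positions of $x\in\{0,1\}^K$, or all its high positions if there are fewer. A *fiber* is the set of assignments with a given record $T_b(x)$. Let $\mathcal U_r^K$ be the class of $r$-wise independent fair laws. A loss $\theta$ assigns a value in $[0,1]$ to each record. Define

$$\mathcal Q_{K,b,r}=\{(T_b)_\#P:P\in\mathcal U_r^K\},\qquad R_+(\theta)=\max_{q\in\mathcal Q_{K,b,r}}q^\top\theta .$$

This is the canonical domain of Anonymous (2027). It arises when every high score exceeds every low score, and the domain of any other score geometry is a projection of it. Our bounds concern this worst geometry. They also apply to the smallest risk, which equals $1-R_+(1-\theta)$.

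A *linear formulation* of size $s$ represents a set as a linear image of a polyhedron with $s$ inequalities. A *semidefinite formulation* of size $s$ uses an affine slice of the $s\times s$ positive semidefinite cone. A formulation of a set $\overline{\mathcal Q}\supseteq\mathcal Q_{K,b,r}$ is *$\epsilon$-accurate* if

$$\sup_{q\in\overline{\mathcal Q}}q^\top\theta\le R_+(\theta)+\epsilon\quad\text{for every loss }\theta .$$

An *$\epsilon$-audit* estimates $R_+(\theta)$ within $\epsilon$ with probability at least $2/3$. We give it the whole rational loss table. Our time bounds therefore also hold when losses must be learned from paid responses. In running times, $\operatorname{poly}(K)$ may include a polynomial in the bit length of that table.

Throughout, $b$ and $r$ are fixed, and constants may depend on them. Put $d=\lfloor r/2\rfloor$ and $\Lambda=1+\log(1/\epsilon)$.

## 3 ENCODINGS AND THE FIRST-ORDER DOMAIN

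One notion yields both kinds of lower bound. Let $V$ be a subset of a Boolean cube and let $\mathcal G$ be a class of real functions on that cube. The domain *encodes $(V,\mathcal G)$ with gain $\gamma>0$* if there are losses $\theta^g$, baselines $R_g^0$ and laws $q^v\in\mathcal Q_{K,b,r}$ such that

$$g\le0\text{ on }V\ \Longrightarrow\ R_+(\theta^g)\le R_g^0, \tag{1}$$

$$(q^v)^\top\theta^g=R_g^0+\gamma\,g(v)\qquad(g\in\mathcal G,\ v\in V). \tag{2}$$

The law $q^v$ does not depend on $g$. For rational data, we require $\theta^g$, $R_g^0$ and $\gamma$ to be computable in time polynomial in $K$ and the input length. The set $V$ may be empty.

**Proposition (padding and first moments).** *An encoding remains valid when $K$ or $b$ is increased. The domain $\mathcal Q_{K,b,1}$ has a linear formulation of size $O(K^{b+1})$.*

The record of a prefix at smaller breadth is a function of the full record. Restriction and independent extension preserve the moments. This proves the first claim.

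For the second, each fiber is a subcube. Introduce a mass $q_t\geq0$ and variables $0\le m_{t,i}\le q_t$. Set $m_{t,i}$ to $0$ or $q_t$ when fiber $t$ fixes bit $i$. Impose $\sum_tq_t=1$ and $\sum_tm_{t,i}=1/2$. Product laws inside the fibers realize every solution. This is the disjunctive formulation of Balas (1985).

## 4 POSITIVE LAWS THAT ENCODE BOOLEAN PROBLEMS

**Theorem 1 (Linear systems at every order).** *Fix $b\ge1$ and $r\ge2$. Let $n,L,M\ge1$, $A\in\{0,\dots,M\}^{L\times n}$ and $s\in\{0,\dots,nM\}^L$. If $b=1$, assume $L=1$. Put*

$$V=\{y\in\{0,1\}^n:Ay=s\},\qquad H_0=2n\,\bigl(2L\log_2(2nM)\bigr)^L .$$

*Let $\mathcal G$ be the affine functions with $|g|\le1$ on $\{0,1\}^n$. For some $K\le H_0^C$, the domain $\mathcal Q_{K,b,r}$ encodes $(V,\mathcal G)$ with gain at least $(MH_0)^{-C}$.*

The exponent of $M$ in the gain does not grow with $L$. An additional equation costs a new depth scale but little precision. This is the source of the approximation lower bounds.

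The proof first reduces every order to a problem about second moments. It uses an extremal count law whose two outermost support points have small, controlled masses. The reduction is exact, so it preserves exponentially small gains.

For each equation we then build an affine form $\psi$ with values in a lattice $\Delta\mathbb Z$. A few deep records supply almost all of its variance. Almost all other mass lies on $\psi=0$, where free register bits make the equation easy to satisfy. A rare class lies at $\psi=\pm\Delta$. Since $\mathbb E[\psi X_i]$ is fixed by the moments, the deep records determine the signed coordinate sums of this class. A loss can therefore pin its register bits, which leaves the original equation.

**Theorem 2 (Quadratic objectives at higher order).** *Fix $b\ge6$ and $r\ge5$, and let $n\ge r$. Let $\mathcal G$ be the quadratic polynomials with $g(0)=0$ and $|g|\le1$ on $\{0,1\}^n$. For $K=n+r+1$, the domain $\mathcal Q_{K,b,r}$ encodes $(\{0,1\}^n,\mathcal G)$ with gain at least $cn^{-d-2}$.*

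Split the assignments into classes according to their first $r+1$ bits. On the even-parity classes, the second moments of the remaining bits obey an interpolation identity. It expresses the moments of a class whose suffix is never read through classes whose sparse suffixes are read completely. The factor $n^{-d}$ is the mass available to deep records. The factor $n^{-2}$ is the cost of displaying a dense vector one pair at a time.

## 5 FORMULATION SIZE AND AUDIT TIME

The first set of consequences needs no complexity assumption.

**Theorem 3 (Formulation size).** *Fix $b\ge1$ and $r\ge2$. There is $c>0$ such that the following hold.*

*(a) For large $K$, every exact linear or semidefinite formulation of $\mathcal Q_{K,b,r}$ has size at least $2^{K^c}$.*

*(b) If $b\ge2$, $\epsilon>0$ is small and $K\ge1/\epsilon$, every $\epsilon$-accurate linear formulation has size at least $2^{c\Lambda^{3/2}/\sqrt{\log\Lambda}}$.*

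*(c) If $b\ge6$, $r\ge5$ and $k=\min\{K,\epsilon^{-1/(d+4)}\}$ is large, every $\epsilon$-accurate linear formulation has size at least $2^{ck}$. In particular, the least size of an exact linear formulation is $2^{\Theta(K)}$.*

The randomized exponential time hypothesis (rETH) states that, for some $\eta>0$, no bounded-error algorithm decides 3SAT on $t$ variables in time $2^{\eta t}$. By sparsification, $t$ may count clauses instead (Impagliazzo et al., 2001).

**Theorem 4 (Audit time).** *Fix $b\ge1$ and $r\ge2$.*

*(a) Computing $R_+(\theta)$ exactly from a rational loss table is NP-hard.*

*(b) If $b\ge2$ and rETH holds, no $\epsilon$-audit runs in time $2^{o(\Lambda^2/\log\Lambda)}\operatorname{poly}(K)$. In particular, none runs in time $\operatorname{poly}(K,1/\epsilon)$.*

*(c) If $b\ge6$ and $r\ge5$, approximating $R_+$ within $cK^{-d-2}$ is NP-hard for some $c>0$. Under rETH, no $\epsilon$-audit runs in time $2^{O(\epsilon^{-\alpha})}\operatorname{poly}(K)$ for any $\alpha<1/(d+2)$.*

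These bounds separate evidence from computation. When $b<2d$, $O(\epsilon^{-2})$ observations suffice at fixed confidence (Anonymous, 2027, Theorem 2). The cases $(b,r)=(2,4)$ and $(6,8)$ both have this observation cost. Under rETH, the first has no polynomial-time audit. The second needs time exponential in a power of $1/\epsilon$.

In the range of part (c), the best exponent $\alpha$ lies between $1/(d+2)$ and $1/d$ under rETH. The upper endpoint is their Theorem 26. The ratio of the endpoints tends to one as the order grows.

## 6 CONCLUSION AND OUTLOOK

The selector domain has a compact exact formulation precisely at first order. Every higher order encodes hard Boolean problems, although the moments are fixed and the selector reads only a sparse prefix.

Three questions remain. At $b=1$ our hard instances have exponentially small gaps, so a polynomial-time approximate audit is not excluded. When $b\ge2$ but $b\le5$ or $r\le4$, we prove only quasi-polynomial approximation lower bounds and do not know whether they are tight. Finally, the exact time exponent in Theorem 4(c) is open.

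## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked or independently refereed.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A–C prove the two encodings. Appendix D states the imported complexity results and derives Theorems 3 and 4.

## REFERENCES

Noga Alon, László Babai, and Alon Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

Anonymous. Risk identification and evidence complexity for verifier-guided selection. Under review at ICLR, 2027.

David Avis and Hans Raj Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153, 2015.

Egon Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 6(3), 1985.

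Eli Ben-Sasson and Madhu Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

Gábor Braun, Samuel Fiorini, Sebastian Pokutta, and David Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 2015.

Jesús A. De Loera and Shmuel Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3), 2006.

Irit Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

Samuel Fiorini, Serge Massar, Sebastian Pokutta, Hans Raj Tiwary, and Ronald de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

João Gouveia, Pablo A. Parrilo, and Rekha R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2), 2013.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

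Petteri Kaski, Heikki Mannila, and Chandra Kanta Mohapatra. Optimal union probability interval is NP-hard. arXiv:2605.03556, 2026.

Monique Laurent and Svatopluk Poljak. Gap inequalities for the cut polytope. *European Journal of Combinatorics*, 17, 1996.

James R. Lee, Prasad Raghavendra, and David Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

Ryan O'Donnell and Yu Zhao. On closeness to k-wise uniformity. In *APPROX/RANDOM*, 2018.

Christos H. Papadimitriou and Mihalis Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

Ron Peled, Ariel Yadin, and Amir Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms*, 38(4), 2011.

Itamar Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50, 1991.

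András Prékopa. Sharp bounds on probabilities using linear programming. *Operations Research*, 38(2), 1990.

Arjun Ramachandra and Karthik Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516, 2022.

Mihalis Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

# APPENDIX

## CONTENTS AND CONTRIBUTION TYPES

The symbol $\star$ marks a new construction. The symbol $\triangle$ marks an application of existing theory.

- $\star$ A. Exact reduction to second moments
- $\star$ B. Equations on unread bits
- $\star$ C. Quadratic objectives from a parity prelude
- $\triangle$ D. Formulation and time lower bounds

**Contribution provenance.** Count laws on adjacent pairs of integers are classical in discrete moment problems (Prékopa, 1990; Peled et al., 2011). Appendix A tunes two of their masses. Appendix B adapts the repair in Lemma 8 of Anonymous (2027) to a hyperplane. The combinatorial reductions in Appendix D are standard.

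**Notation.** We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, $e_i$ for a unit vector and $\delta_x$ for a point mass. The integral of $f$ against a signed measure $\mu$ is $\mu(f)$, and $\|\mu\|$ is the total absolute mass.

## A EXACT REDUCTION TO SECOND MOMENTS

### A.1 A count law with two light endpoints

**Lemma 5.** *Fix $d\ge2$. For every large $N_*$ there are $N\in[N_*,2N_*]$ and a law $\pi$ matching $\operatorname{Bin}(N,1/2)$ through order $2d$, with these properties.*

1. *Its support consists of $0$ and $d$ pairs of adjacent integers. The pairs are within $O(\sqrt N)$ of $N/2$ and are $\Omega(\sqrt N)$ apart.*
2. *The smallest and largest of these $2d$ integers have mass $\Theta(N^{-1/2})$. The other $2d-2$ have mass $\Theta(1)$, and $\pi(0)=\Theta(N^{-d})$.*

*Proof.* Take $N$ even and put $u=\sqrt{N-1}$. The variable $t=2\operatorname{Bin}(N-1,1/2)-(N-1)$ takes odd values. Each fixed moment of $t/u$ differs from its Gaussian value by $O(1/N)$.

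Let $\xi_1<\dots<\xi_d=-\xi_1$ be the nodes of Gaussian quadrature. The map

$$\Phi(w,x)=\Bigl(\sum_{j=1}^dw_jx_j^i\Bigr)_{0\le i<2d}$$

has a nonsingular Jacobian at this rule, because its nodes are distinct and its weights are positive. So $\Phi$ has a Lipschitz local inverse.

Replace each node $ux_j$ by the law on its two neighboring odd integers with the same mean. This changes $\Phi$ by a continuous error $E_N(w,x)=O(1/N)$. Let $m_N$ be the moment vector of $t/u$. Apply Brouwer's theorem to $(w,x)\mapsto\Phi^{-1}(m_N-E_N(w,x))$ on a small ball. We obtain a rounded law matching $t$ through order $2d-1$, with

$$w_j=\Theta(1),\qquad |ux_j-u\xi_j|\le C/u .$$

We now choose $N$. For $1<j<d$, the ratio $\rho_j=\xi_j/\xi_d$ lies in $[-1+\eta,1-\eta]$ for some $\eta>0$. The integers $i$ for which every $i\rho_j$ is within $\eta/4$ of an integer have bounded gaps, by recurrence of torus rotations. For such $i$, put $c=2i+1$. Each $c\rho_j$ is then at distance at least $\eta/2$ from the odd integers.

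Increasing $N$ by two changes $u\xi_d$ by $\Theta(1/u)$. We can therefore choose $c$ and $N\in[N_*,2N_*]$ with

$$2C/u\le u\xi_d-c\le C'/u .$$

The two extreme nodes now put mass $\Theta(1/u)$ on $\pm(c+2)$. All other rounded points have mass $\Theta(1)$.

Let $\pi'$ be the image of this law under $t\mapsto1+(N-1+t)/2$. Put $\pi(s)=N\pi'(s)/(2s)$ for $s>0$, and give $0$ the remaining mass. For $S\sim\operatorname{Bin}(N,1/2)$ and $S'\sim\operatorname{Bin}(N-1,1/2)$,

$$\mathbb E[S\,k(S)]=\tfrac N2\,\mathbb E\,k(1+S').$$

Hence $\pi$ matches all moments through order $2d$. Define

$$p_*(S)=\prod_{s\in\operatorname{supp}\pi'}(1-S/s). \tag{3}$$

Then $\pi(0)=\mathbb Ep_*(S)$. Convergence of the standardized moments gives $N^d\pi(0)\to\mathbb E\prod_j(G-\xi_j)^2>0$, where $G$ is standard normal. □

### A.2 The reduced model

A *lead variable* $\Gamma$ takes at most three values and has mean one. We require $\Gamma_0:=\mathbb E\Gamma^2$ to be one of its values, and call $O=\{\Gamma=\Gamma_0\}$ the *open event*. For a constant $C_0$ we also require

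$$|\Gamma|\le C_0,\qquad \operatorname{Var}\Gamma\ge1/C_0,\qquad \Pr(O)\ge1/C_0 .$$

Let $\mathcal V^k$ consist of the laws of $(\Gamma,X)$ in which $X\in\{0,1\}^k$ is pairwise independent and fair, and each $X_i$ is uncorrelated with $\Gamma$. A quadratic polynomial $f(\Gamma,X)$ has the same mean $\overline{\mathbb E}f$ under all of them.

**Lemma 6 (Order reduction).** *Fix $b\ge1$ and $r\ge2$. Given an integer $H\ge2$, one can compute in time $H^{O(1)}$ a lead variable, positive integers $N,D_0\le H^C$ with $D_0\Gamma$ integral, and rationals $a\ge H^{-C}$ and $a'$, with the following property. Let $k\le H$. Each loss $\theta$ on $k$ bits has an explicit lift $\theta'$ on $N+k$ bits, and each $P\in\mathcal V^k$ has a lift $P'\in\mathcal U_r^{N+k}$, such that:*

*(i) $\mathbb E_{P'}\theta'=a'+a\,\mathbb E_P[\mathbf 1_O\,\theta(T_b(X))]$.*

*(ii) Let $f$ be quadratic, with $|f|\le1$ on $[-C_0,C_0]\times\{0,1\}^k$. If $f\ge\mathbf 1_O\,\theta(T_b(X))$ at every value of $\Gamma$ and every $X$, then $R_+(\theta')\le a'+a\,\overline{\mathbb E}f$.*

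*The constants $C_0$ and $C$ depend only on $r$.*

*Proof.* For $r=2$, prepend one fair bit $X_0$. Take $\Gamma=2(1-X_0)$ and $\theta'=(1-X_0)\theta$.

Let $r=2d\ge4$. Apply Lemma 5 with $N_*$ a large constant times $H^{4d}$. An exhaustive search over $N$ and the support finds $\pi$ in polynomial time. Its masses solve an integer linear system of fixed size, so their denominators are $N^{O(1)}$.

Let $\mathcal I$ be the $2d-2$ support points of constant mass. Let $\mathcal E$ consist of $0$ and the two light points. Put

$$p(S)=\prod_{j\in\mathcal I}(1-S/j),\qquad Z=\sum_{e\in\mathcal E}\pi(e)p(e).$$

The polynomial $p$ has even degree and is positive on $\mathcal E$. A light point has one neighbor in $\mathcal I$ and is at distance $\Theta(\sqrt N)$ from the others. Thus $p=\Theta(N^{-d+1/2})$ there. All three terms of $Z$ therefore have order $N^{-d}$.

Give $S$ the law $\widetilde\pi(e)=\pi(e)p(e)/Z$ on $\mathcal E$, with mean $\mu=\Theta(N)$ and variance $v=\Theta(N^2)$. Set

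$$\Gamma=1-\mu(S-\mu)/v .$$

Under $\widetilde\pi$ we have $\mathbb E\Gamma=1$ and $\mathbb E[\Gamma S]=0$. Hence $\mathbb E\Gamma^2$ is the value of $\Gamma$ at $S=0$. This is a lead variable with $O=\{S=0\}$. It is bounded by a constant throughout $0\le S\le N$.

Prepend $N$ bits and let $S$ count their highs. With $\lambda=(2N)^{2d}$, define

$$\theta'=\mathbf 1\{S=0\}\frac{\lambda+\theta(T_b(X))}{\lambda+1},\qquad a=\frac Z{\lambda+1},\qquad a'=\frac{\lambda\pi(0)}{\lambda+1}.$$

This loss depends only on the full record.

For (ii), the polynomial (3) is nonnegative on the integers, and its nonzero values there are at least $N^{-2d}$. Also $|p|\le2^{2d}$ on $[0,N]$. It follows that

$$p(S)f(\Gamma,X)+\lambda p_*(S)\ge(\lambda+1)\theta' .$$

On the support of $\pi$ this uses the hypothesis on $f$. Off that support, the second term dominates the first. The left side has degree at most $2d$ in the bits. Its mean is $Z\,\overline{\mathbb E}f+\lambda\pi(0)$, which proves (ii).

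For (i), draw $S\sim\pi$ and place the $S$ highs uniformly. At $e\in\mathcal E$, give $X$ its conditional law $P_e$ under $P$. Let $\ell_j$, $j\in\mathcal I$, be the Lagrange polynomials on $\mathcal I$. At $S=j$, give $X$ the density

$$1-\frac1{\pi(j)}\sum_{e\in\mathcal E}\pi(e)\ell_j(e)\sum_{1\le|T|\le2d}P_e(\chi_T)\chi_T \tag{4}$$

with respect to the uniform law.

We check that (4) is nonnegative. The denominator of $\ell_j$ has at most one factor of absolute value one. Its other factors have order $\sqrt N$. Thus $|\ell_j(0)|=O(N^{d-1})$. At a light point $e$ we have $|\ell_j(e)|=O(1)$. Indeed, if $j$ is the neighbor of $e$, the denominator has no unit factor. Otherwise the numerator has one. So every $\pi(e)|\ell_j(e)|$ is $O(N^{-1/2})$. There are $O(H^{2d})$ sets $T$, and the choice of $N_*$ suffices.

Given $S$, a character of degree $i$ in the first $N$ bits has mean equal to a polynomial of degree $i$ in $S$. The moments involving only those bits are therefore correct. For $T\ne\varnothing$, it remains to show that $\mathbb E[h(S)\chi_T]=0$ when $\deg h\le2d-|T|$. Write $h=ph_1+h_0$, with $\deg h_0\le2d-3$ and $\deg h_1\le2-|T|$. Interpolation cancels the contribution of $h_0$. The remainder is $Z\,\mathbb E_P[h_1(S)\chi_T]=0$. So $P'\in\mathcal U_r^{N+k}$, and (i) follows from $\pi(0)=Z\widetilde\pi(0)$.

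For odd $r$, start with order $r-1$ and prepend a bit $X_0$. Multiply the loss by $1-X_0$ and halve $a,a'$. Conditioning on $X_0=0$ leaves an $(r-1)$-wise independent law, which gives (ii). For (i), choose $X_0$ independently and complement all other bits when $X_0=1$. This makes every odd-degree character have mean zero, and preserves the zero means at even degrees up to $r-1$. □

## B EQUATIONS ON UNREAD BITS

We prove Theorem 1. Put $H=\lceil H_0^{C_2}\rceil$ for a large constant $C_2$, and apply Lemma 6. Section B.4 checks that the construction uses at most $H$ bits. Let $J$ be least with $2^J>2nM$, and set

$$D=8HD_0,\qquad \Delta=\frac1{2^JD}.$$

### B.1 Registers, completion and certificates

**Lemma 7 (Register).** *Let $W\ge2$ be an integer and put $l=\lfloor\log_2W\rfloor$. Take $l$ groups of $100l$ bits, with weight $2^j$ on each bit of group $j=0,\dots,l-1$. Each residue class of the total weight modulo $W$ supports a four-wise independent fair law.*

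*Proof.* Let $\nu$ be $W$ times the restriction of the uniform law to the class. Expand its indicator in additive characters modulo $W$. For $\xi\not\equiv0$, some $2^j\xi/W$ with $j<l$ is at distance at least $1/4$ from the integers. Each bit of that group outside a set $T$ contributes a factor of modulus at most $2^{-1/2}$. For $|T|\le8$ this gives

$$|\nu(\chi_T)-\mathbf 1\{T=\varnothing\}|\le W2^{-(100l-8)/2}\le2^{-44l}.$$

There are at most $(100l^2)^4\le2^{35l}$ characters of degree at most four. Their Gram matrix under $\nu$ is $I+E$, where $E$ has absolute column sums at most $2^{-9}$. The solution of $(I+E)h=e_\varnothing$ satisfies $\|h-e_\varnothing\|_1<1$. Hence $(\sum_Th_T\chi_T)\nu$ is nonnegative and has the required moments. □

A *register* is this system with $W=1/\Delta$. A bit in group $j$ has *discount* $2^j\Delta\le1/2$. Groups $j<J$ are *fine* and the others are *coarse*. The fine groups can produce any multiple of $\Delta$ modulo $1/D$ as their total discount. The coarse groups can produce any multiple of $1/D$ modulo one.

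A *block* extends a prefix of $N$ bits to $N'\le H$ bits. It appends $N'-N-m$ *ballast* bits, followed by a *tail* of $m$ bits containing a register. We require $N'\ge C_1m(N+m)$, where $C_1$ is a large constant. The block has an affine form

$$\psi=\frac{1+\omega}2\,\Gamma+\sum_{i\le N'}(1-w_i)\Bigl(\frac12-x_i\Bigr). \tag{5}$$

Here $\omega\in\{0,1/(4H)\}$. The discounts $w_i\in[0,1/2]$ vanish on the new ballast and are nondecreasing along the tail. The choice of $D$ gives

$$\psi\equiv\sum_iw_i(x_i-\tfrac12)\pmod{1/D}. \tag{6}$$

Outside the register we will use only discounts in $2\Delta\mathbb Z$. Register groups have even size, so $\psi$ takes values in $\Delta\mathbb Z$.

When the ballast is zero, $\psi=N'/2+O(N+m)$. In particular, this value lies strictly between $N'/4+1$ and the number of ballast bits minus one. Each ballast high reduces it by one. Finally,

$$\overline{\mathbb E}\psi=\frac{1+\omega}2,\qquad \overline{\mathbb E}[\psi X_i]=\frac{\omega+w_i}4 . \tag{7}$$

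**Lemma 8 (Completion on a hyperplane).** *Let $P\in\mathcal V^N$. Let $\mu$ be a nonnegative measure on $O\times\{0,1\}^{N'}$ that is invariant under permutations of the new ballast. Suppose that $\|\mu\|\le5/N'$, that its prefix marginal satisfies $\mu_{\rm pre}\le\frac34P$, and that $\mu(\psi)$ and all $\mu(\psi x_i)$ have the values in (7). Then there is $P'\in\mathcal V^{N'}$ with prefix marginal $P$ such that $P'-\mu$ is nonnegative and supported on $\{\psi=0\}$.*

*Proof.* The prefix here includes $\Gamma$. Given the prefix, draw the nonregister tail bits independently and fairly. Then use Lemma 7 to draw the register so that $\psi$ is an integer. Call this kernel $\mathsf K$. Under it the tail is four-wise independent and fair.

Put $\mathsf R=P\otimes\mathsf K$, and let $\widetilde\Gamma$ be the standardized lead variable. Let $\mathcal W$ consist of

$$\chi_j,\quad\chi_j\chi_{j'},\quad\chi_j\chi_i,\quad\chi_j\widetilde\Gamma,$$

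where $j,j'$ are distinct tail positions and $i\le N$. There are $O(m(N+m))$ such functions, each bounded by a constant. They are orthonormal under $\mathsf R$ and orthogonal to every function of the prefix. Define

$$\nu=(P-\mu_{\rm pre})\otimes\mathsf K-\mathsf R\sum_{\chi\in\mathcal W}\mu(\chi)\chi .$$

The first term dominates $\mathsf R/4$. The sum has absolute value $O(m(N+m)/N')\le1/4$. Hence $\nu\ge0$.

Extend $\nu$ by placing uniformly the number of ballast highs that makes $\psi=0$. Put $P'=\mu+\nu$. Its prefix marginal is $P$, and every function in $\mathcal W$ has mean zero. So all first and second moments outside the ballast are correct.

The values (7) are correct by hypothesis. Since $\mu$ lies on $O$, we also have $P'(\psi\Gamma)=\Gamma_0(1+\omega)/2=\overline{\mathbb E}[\psi\Gamma]$. The ballast count $S$ equals an affine function of the other variables minus $\psi$. Its mean and its products with those variables are therefore correct. The correct value of $P'(\psi S)$ then gives that of $P'(S^2)$. Exchangeability gives the individual ballast moments. □

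For a tail position $i$, let $t_i$ be the assignment that is high exactly at positions $i,\dots,N'$. Define

$$\mathcal A=\{0\}\cup\{t_i\}\quad(b=1),\qquad \mathcal A=\{0\}\cup\{t_i\}\cup\{e_1,\dots,e_{N'}\}\quad(b=2).$$

Each member is the coordinatewise largest assignment in its $T_b$-fiber. On $O\times\mathcal A$ we have $N'/4\le\psi\le N'$.

**Lemma 9 (Certificate).** *Let $\kappa$ and $\ell$ be affine functions of the bits, with $\kappa\in\{0,\pm1\}$ and $|\ell|\le H$. Put*

$$F=3H^2\Delta^{-2}\,\psi(\psi-\Delta\kappa)-\psi\ell .$$

*Let $\phi$ equal $F(\Gamma_0,z)$ on the record of each $z\in\mathcal A$, and zero on all other records. Then $\phi\ge0$, and the residual $F-\mathbf 1_O\,\phi(T_b(x))$ is*

- *zero on $O\times\mathcal A$ and on $\{\psi=0\}$;*
- *equal to $-\Delta\kappa\ell$ on $\{\psi=\Delta\kappa\}$;*
- *at least one everywhere else.*

*Proof.* We have $|\psi\ell|\le H^2$, so $\phi\ge0$. If $\psi\notin\{0,\Delta\kappa\}$, then $\psi(\psi-\Delta\kappa)\ge\Delta^2$ and $F\ge1$. This settles all points except the open ones in the fiber of some $z\in\mathcal A$.

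If such a point $x$ differs from $z$, then $\psi(x)\ge\psi(z)+1/2$. So $\psi(\psi-\Delta\kappa)$ exceeds its value at $z$ by at least $(\psi(x)+\psi(z))(1/2-\Delta)\ge1$. The residual is at least $3H^2\Delta^{-2}-2H^2\ge1$. □

The next two subsections each construct a quadratic $f$, a record function $\phi\ge0$, laws $P^v\in\mathcal V^k$ and a number $\tau\ge H^{-C}$ such that

$$g\le0\text{ on }V\ \Longrightarrow\ f\ge\mathbf 1_O\,\phi\circ T_b,\qquad P^v(\mathbf 1_O\,\phi\circ T_b)=\overline{\mathbb E}f+\Delta\tau g(v). \tag{8}$$

### B.2 One survivor and one equation

Write the equation as $\sum_{i\le n}A_iy_i=s$. Use one block, with $N=0$ and $\omega=0$. Its tail contains a register, the variables $y_1,\dots,y_n$, and a marker $y_{n+1}$. Give $y_i$ the discount

$$(4i+2)/D+2\Delta A_i,\qquad 1\le i\le n+1,$$

where $0\le A_{n+1}<2^J$ will be chosen below. After multiplication by $D$, this number lies in $[4i+2,4i+4)$, which contains no power of two. So equal discounts occur only within register groups. Sort the tail by discount.

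By (6), the residue of $\psi/\Delta$ modulo $2^J$ depends only on $y_1,\dots,y_{n+1}$ and the fine groups. It changes sign when these bits are complemented. Choose $A_{n+1}$ so that, when the marker and the fine groups are zero,

$$\psi/\Delta\equiv1+2\Bigl(\sum_{i\le n}A_iy_i-s\Bigr)\pmod{2^J}. \tag{9}$$

Set $\kappa=1-2y_{n+1}$. On $\{\kappa=1\}$, let $\ell$ be $g(y)$ minus the number of highs in the fine groups. Write this function in the variables $x_i-1/2$ and multiply its constant term by $\kappa$. This extends it to an affine function with $\ell(\bar x)=-\ell(x)$, where $\bar x$ is the complement of $x$. Take $f=F$ and $\phi$ from Lemma 9.

Suppose that $g\le0$ on $V$. A negative residual requires $\psi=\Delta\kappa$ and $\kappa\ell>0$. Complementing if necessary, we obtain a point with $\kappa=1$, $\ell>0$ and $\psi/\Delta\equiv1\pmod{2^J}$. Since $g\le1$, its fine groups are zero. Equation (9) and $2^J>2nM$ give $y\in V$. Then $\ell=g(y)\le0$, a contradiction. This proves the first part of (8).

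Now fix $v\in V$. We build two measures $\sigma^\pm$ on $O$. For $\sigma^+$, set $y=v$ and set the marker and fine groups to zero. For $\sigma^-$, complement these bits. By (9), we can choose coarse counts and ballast counts $S^\pm>0$ so that $\psi=\pm\Delta$. Place the highs uniformly within each coarse group and within the ballast. Choose the masses $\tau^\pm$ so that

$$\tau^++\tau^-=\tau:=1/N',\qquad \tau^+S^+=\tau^-S^- .$$

Put $\sigma=\sigma^++\sigma^-$. Then $\sigma(\psi x_i)=0$ on the ballast.

On the tail, define $\beta_i=w_i/4-\sigma(\psi x_i)$. The correction is constant on each register group and has absolute value at most $\Delta/N'$. Distinct discounts differ by at least $\Delta$, and the smallest is $\Delta$. So $\beta_i$ is nonnegative and nondecreasing.

Put $\alpha(t_i)=\beta_i-\beta_{i-1}$, with $\beta=0$ before the tail. Put $\alpha(0)=1/2-\sigma(\psi)-\beta_{N'}\ge0$. The measure

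$$\mu=\sigma+\sum_{z\in\mathcal A}\frac{\alpha(z)}{\psi(\Gamma_0,z)}\,\delta_{(\Gamma_0,z)} \tag{10}$$

has the values (7), and its mass is at most $5/N'\le\frac34\Pr(O)$. Lemma 8 completes it to a law $P^v$. The residual is $-\Delta g(v)$ on $\sigma$ and zero on the rest of $P^v$. This proves the second part of (8).

### B.3 Two survivors and many scales

Put $\omega=1/(4H)$. Begin with $N_0=n+2$ bits: two markers followed by $y$. Append $L$ blocks, with $N_h=2C_1m^2N_{h-1}$. Each tail is a register of $m$ bits. In the form $\psi_h$, give $y_i$ discount $2\Delta A_{hi}\le\omega$. All other bits before the new tail have discount zero.

Set $\kappa_h=0$ for $h<L$ and $\kappa_L=1$. By (6), there is a setting $\zeta_h$ of the fine groups in block $h$ for which

$$\psi_h/\Delta\equiv\kappa_h+2(A_hy-s_h)\pmod{2^J}. \tag{11}$$

Call the markers and the fine bits *pinned*, with prescribed values one and $\zeta_h$, respectively. Let $\ell_L$ be $g(y)$ minus the number of pinned bits with the wrong value. Put $\ell_h=0$ for $h<L$.

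Lemma 9 gives $F_h$, $\phi_h$ and a list $\mathcal A_h$ for each block. Take $f=\sum_hF_h$ and $\phi=\sum_h\phi_h$. Each $\phi_h$ is evaluated on the record of the first $N_h$ bits, which the full record determines.

Suppose that $g\le0$ on $V$. Only the last residual can be negative, and it is at least $-\Delta$. A negative sum therefore requires $\psi_L=\Delta$, $\ell_L>0$, and zero residuals at all earlier levels. All pinned bits then have their prescribed values. No member of $\mathcal A_h$ has both markers high, so $\psi_h=0$ for every $h<L$. Equation (11) gives $y\in V$, contradicting $\ell_L>0$.

Fix $v\in V$. We construct laws $P_h\in\mathcal V^{N_h}$, each extending the previous one. For $h<L$ they will satisfy

$$P_h(\Gamma_0,0)\ge\frac1{4C_0N_h},\qquad P_h(\Gamma_0,e_i)\ge\frac\omega{4C_0N_h}\quad(i\le N_h). \tag{12}$$

We also keep a measure $\sigma_h\le P_h$ on $O$, of mass $\tau_h=4^{-h}/(8C_0H)$. On it, $y=v$ and all pinned bits so far have their prescribed values.

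A Hadamard space is a pairwise independent fair law with mass at least $1/(2N_0)$ at zero. Mix its translate by $0$ with weight $1/2$, by each $e_i$ with weight $1/(4N_0)$, and by $(1,1,v)$ with weight $1/4$. Take $\Gamma$ independent. This gives $P_0$ and $\sigma_0$.

At level $h$, extend $\sigma_{h-1}/4$ by setting the fine groups to $\zeta_h$. By (11), the coarse groups and uniformly placed ballast can be chosen so that $\psi_h=\Delta\kappa_h$. Call the result $\sigma_h$. Define

$$\alpha(t_i)=\frac{w_i-w_{i-1}}4,\qquad \alpha(e_i)=\frac{\omega+w_i\mathbf 1\{i\le N_{h-1}\}}4-\sigma_h(\psi_hx_i).$$

The two weights are added at $t_{N_h}=e_{N_h}$. The last term vanishes for $h<L$ and is at most $\Delta\tau_L\le\omega/4$ for $h=L$. Thus all weights are nonnegative. Each of the two families has total weight at most $1/8$.

Choose $\alpha(0)$ so that $\sum_z\alpha(z)+\sigma_h(\psi_h)=(1+\omega)/2$. It is nonnegative, and it is at least $1/4$ when $h<L$.

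Define $\mu$ by (10), with $\sigma=\sigma_h$. It has the values (7) and mass at most $5/N_h$. The prefix marginal of $\mu-\sigma_h$ is supported on zero and the unit vectors. Its masses there are at most $4/N_h$ and $2\omega/N_h$, respectively. By (12), this marginal is at most $P_{h-1}/2$. Hence $\mu_{\rm pre}\le\frac34P_{h-1}$.

Lemma 8 now gives $P_h\ge\mu$. For $h<L$, the bound $\psi_h\le N_h$ gives (12) at the new level.

Set $P^v=P_L$ and $\tau=\tau_L$. Prefix marginals are preserved, so all earlier residuals vanish almost surely. The last is $-\Delta g(v)$ on $\sigma_L$ and zero elsewhere. This proves (8).

### B.4 Parameters and proof of Theorem 1

Put $B=2L\log_2(2nM)\ge2$. Then $\log(1/\Delta)=O(C_2B^2)$, so a register has $O(C_2^2B^4)$ bits. Section B.2 needs $O((n+C_2^2B^4)^2)$ bits. Section B.3 needs $(n+2)(O(C_2^4)B^8)^L$ bits. Both numbers are $H_0^{O(\log C_2)}$, which is at most $H$ when $C_2$ is large.

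In both constructions, $|f|$ and $\phi$ are at most $B_0=7LH^4\Delta^{-2}$ whenever $|\Gamma|\le C_0$. Apply Lemma 6 to the loss $\phi/B_0$ and the quadratic $f/B_0$. Equation (8) becomes (1) and (2), with

$$R_g^0=a'+\frac{a\,\overline{\mathbb E}f}{B_0},\qquad \gamma=\frac{a\Delta\tau}{B_0}\ge(MH_0)^{-C}.$$

The total number of bits is at most $H_0^C$. The loss, baseline and gain are given by explicit rational formulas that do not use a solution of the system. Padding covers every larger breadth. □

## C QUADRATIC OBJECTIVES FROM A PARITY PRELUDE

We prove Theorem 2. By padding, take $b=6$. Put $p=r+1$ and write the bits as $(Z,Y)\in\{0,1\}^p\times\{0,1\}^n$. Let $z^*$ be high exactly in its first six positions. When $Z=z^*$, the selector reads none of $Y$.

### C.1 Reading the moments of this class

For an $r$-wise independent law and a quadratic $g$, put $F(z)=\mathbb E[g(Y)\mathbf 1\{Z=z\}]$. Its Walsh coefficient at $S$ vanishes when $1\le|S|\le p-3$. On even-weight points, $\chi_S=\chi_{[p]\setminus S}$. Hence $F$ agrees there with a polynomial of degree at most two.

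Average $F$ over the points $z\le z^*$ of weight $k$. For $k=0,2,4,6$, the result is quadratic in $k$, so its third difference is zero. Therefore

$$F(z^*)=\sum_zc_zF(z). \tag{13}$$

Here $c_z=1,-1/5,1/5$ for $z\le z^*$ of weights $0,2,4$, respectively, and $c_z=0$ otherwise. Define

$$\phi=\begin{cases}c_Z\,g(Y),&|Z|+|Y|\le5,\\-|c_Z|,&\text{otherwise},\end{cases}\qquad \theta^g=\frac{1+\phi}2,\qquad R_g^0=\frac12 .$$

In the first case, the record is the entire assignment. In the second, it either determines $Z$ or shows that $c_Z=0$. So $\theta^g$ is a legal loss. Pointwise, $\phi\le c_Zg(Y)$. Equation (13) gives $\mathbb E\phi\le F(z^*)$, which proves (1).

### C.2 Attaining laws

Fix $v\in\{0,1\}^n$ and identify it with its set of highs. Define the signed measures

$$\rho_1=\sum_{i\in v}(\delta_{e_i}-\delta_0),\qquad \rho_2=\sum_{\{i,j\}\subseteq v}(\delta_{e_i+e_j}-\delta_{e_i}-\delta_{e_j}+\delta_0),$$

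and $\rho_3=\delta_v-\delta_0-\rho_1-\rho_2$. Each $\rho_j$ annihilates polynomials of degree less than $j$. With $k=|z|$, put

$$w_3=\frac{k(k-2)(k-4)}{48},\qquad w_2=w_3+\frac{(k-4)(k-6)(p-k)}{48},\qquad w_1=1+Wn\|z-z^*\|_1,$$

where $W=\max_k(|w_3|+|w_2-w_3|)$. The cubic terms in $w_2$ cancel. Thus $w_j$ has degree at most $j$ in $z$, and $w_j(z^*)=1$.

Choose $\eta=c/n^2$ so that $\eta\|\sum_jw_j(z)\rho_j\|\le1$ for all $z$ and $v$. Set

$$\nu_z=\delta_0+\eta\sum_{j=1}^3w_j\rho_j=\delta_0+\eta\bigl[w_3(\delta_v-\delta_0)+(w_2-w_3)\rho_2+(w_1-w_3)\rho_1\bigr].$$

Then $\nu_z(1)=1$ and $\|\nu_z\|\le2$. Moreover, $\nu_z(\chi_T)$ has degree at most $|T|$ in $z$.

For even $|z|$, this measure is nonnegative. Both $w_3$ and $w_2-w_3$ are nonnegative there. The singleton coefficient $w_1-w_3-(|v|-1)(w_2-w_3)$ is zero at $z^*$ and nonnegative elsewhere, by the choice of $W$. The choice of $\eta$ handles the mass at zero.

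Also $\nu_{z^*}=(1-\eta)\delta_0+\eta\delta_v$. When $|z|\in\{0,2,4\}$, the support of $\nu_z$ satisfies $|z|+|y|\le5$. This is because $w_3=0$ at these weights and $w_2=0$ at weight four.

The BCH construction of Alon et al. (1986) gives an $r$-wise independent fair law on $n$ bits with mass at least $\beta=\frac12(2n)^{-d}$ at zero. Translate it by an independent vector with law $|\nu_z|/\|\nu_z\|$. The result $U_z$ is $r$-wise independent and satisfies $U_z\ge\frac\beta2|\nu_z|$. Define

$$P^v(z,\cdot)=2^{1-p}\Bigl[\mathbf 1\{|z|\text{ odd}\}\,U_z+(-1)^{|z|}\frac\beta2\,\nu_z\Bigr].$$

This measure is nonnegative. Its first term is an $r$-wise independent probability law. Its second term changes no moment through order $r$. Indeed, for $|S|+|T|\le r$,

$$\sum_z(-1)^{|z|}\chi_S(z)\,\nu_z(\chi_T)=0,$$

because $\chi_S(z)\nu_z(\chi_T)$ has degree less than $p$. Hence $P^v\in\mathcal U_r^{n+p}$.

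Under $P^v$ we have $\phi=c_Zg(Y)$ almost surely. Since $g(0)=0$, equation (13) gives $\mathbb E\phi=2^{-p}\beta\eta\,g(v)$. This proves (2) with $\gamma=2^{-p-1}\beta\eta\ge c'n^{-d-2}$. □

## D FORMULATION AND TIME LOWER BOUNDS

### D.1 Imported results

**Factorization.** Suppose a set has a linear formulation of size $s$. Any matrix of slacks of valid inequalities at points of the set then has nonnegative rank at most $s+1$. For a polytope with a semidefinite formulation of size $s$, the same bound holds for positive semidefinite rank (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015). Positive semidefinite rank is at most nonnegative rank.

**Hard matrices.** The matrix $1+(1-u^\top v)^2$, indexed by $u,v\in\{0,1\}^t$, has nonnegative rank $2^{\Omega(t)}$ (Braun et al., 2015). The slack matrix of the correlation polytope has positive semidefinite rank $2^{\Omega(t^{2/13})}$ (Lee et al., 2015). Its rows are nonnegative quadratics on $\{0,1\}^t$, and its columns are the points of that cube.

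**Short PCPs.** There are $\eta>0$ and a polynomial-time reduction from 3SAT with $t$ clauses to bounded-occurrence 3SAT with $m\le t\operatorname{polylog}t$ clauses. It preserves satisfiability. For an unsatisfiable input, at most $(1-\eta)m$ output clauses can be satisfied (Dinur, 2007; Ben-Sasson & Sudan, 2008; Papadimitriou & Yannakakis, 1991).

### D.2 Proof of Theorem 3

Suppose an encoding has witnesses indexed by $v\in\{0,1\}^t$ and tests with values $g_u(v)=-(1-u^\top v)^2/B$. Let $\epsilon\le\gamma/B$. By (1), every $\epsilon$-accurate formulation satisfies $q^\top\theta^{g_u}\le R^0_{g_u}+\gamma/B$. By (2), the slack of this inequality at $q^v$ is

$$\frac\gamma B\bigl[1+(1-u^\top v)^2\bigr]. \tag{14}$$

The linear formulation therefore has size $2^{\Omega(t)}$.

*Part (c).* Apply Theorem 2 with $n=t+1$, the tests $-(y_0-u^\top y)^2/t^2$, and the witnesses $(1,v)$. Here $\gamma/B\ge ct^{-d-4}$. Take $t$ to be a small constant times $\min\{K,\epsilon^{-1/(d+4)}\}$. One variable per assignment gives the matching exact upper bound $2^K$.

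For the other parts we express quadratics through a linear system. Split $t=kl$ bits into $k$ groups of $l$ bits. For $i,j\in[k]$ and $0\le\alpha,\beta<2^l$, introduce a binary variable $y_{ij\alpha\beta}$. Impose

$$\sum_{\alpha,\beta}y_{ij\alpha\beta}=1,\qquad \sum_{\alpha,\beta}\alpha\,y_{ij\alpha\beta}=\sum_{\alpha,\beta}\alpha\,y_{ii\alpha\beta},\qquad \sum_{\alpha,\beta}\beta\,y_{ij\alpha\beta}=\sum_{\alpha,\beta}\alpha\,y_{jj\alpha\beta}.$$

The solutions correspond bijectively to $v\in\{0,1\}^t$: cell $(i,j)$ records the values of groups $i$ and $j$. Every monomial of degree at most two in $v$ is a sum of variables $y$. Adding $2^l$ times the equation $\sum y=k^2$ to each equation of the last two types makes all coefficients nonnegative. The parameters are

$$n=k^24^l,\qquad L=3k^2,\qquad M=2^{l+1}.$$

The tests in (14) are available with $B=(t+1)^2n$.

*Part (b).* Take $l=k^2\lceil\log_2k\rceil$. Then $\log H_0=O(l)$. Theorem 1 uses $2^{O(l)}$ bits and gives $\gamma/B\ge2^{-O(l)}$. Choose $k$ so that $l$ is a small constant times $\Lambda$. Then $t=kl=\Theta(\Lambda^{3/2}/\sqrt{\log\Lambda})$, and (14) applies.

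*Part (a).* Take $l=1$ and $k=t$. Both sides of every equation lie in $[0,4n]$. Combine the equations as digits in base $4n+1$. This gives one equivalent equation with $\log M=O(t^2\log t)$. Theorem 1 encodes it at $b=1$ with $K=t^{O(1)}$.

Use as tests the negatives of the rows of the correlation-polytope slack matrix, suitably scaled. By (1) and (2), that matrix occurs among the slacks of $\mathcal Q_{K,b,r}$, up to positive row factors. The factorization bounds and padding finish the proof. □

### D.3 Proof of Theorem 4

With $g\equiv1$, Theorem 1 gives $R_+\le R_g^0$ when $V$ is empty, and $R_+\ge R_g^0+\gamma$ otherwise.

*Part (a).* Take $L=1$. Deciding whether $V$ is nonempty is the NP-complete subset-sum problem. The number $K$ and all bit lengths are polynomial in $n$ and $\log M$.

*Part (b).* Start with a 3SAT formula with $t$ clauses. Use one binary variable per literal and require opposite literals to sum to one. For each clause, require its literals and two new binary variables to sum to three. This gives $O(t)$ variables and equations, with all sides at most five.

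Divide the equations evenly into $L=\lceil\sqrt{t/\log t}\,\rceil$ groups, and combine each group in base six. Then $\log M$ and $\log H_0$ are $O(\sqrt{t\log t})$. The same bound holds for $\log K$ and $\log(1/\gamma)$.

An audit with $\epsilon=2^{-C\sqrt{t\log t}}\le\gamma/3$ decides satisfiability. Since $\Lambda^2/\log\Lambda=O(t)$, the proposed running time would be $2^{o(t)}$. This contradicts rETH.

*Part (c).* Apply the short PCP. Form a graph on the literal occurrences, joining two when they share a clause or are opposite literals. It has $O(m)$ vertices and $O(m)$ edges. Its independence number is the largest number of simultaneously satisfiable clauses. With $E$ its edge set, put

$$g(y_0,y)=\frac1{Cm}\Bigl[y_0\sum_iy_i-\sum_{ij\in E}y_iy_j-(1-\eta)m\,y_0\Bigr].$$

For a large constant $C$ we have $|g|\le1$, and $g(0)=0$.

The quantity $\sum_iy_i-\sum_{ij\in E}y_iy_j$ is at most the independence number, as one sees by deleting an endpoint of each chosen edge. So $g\le0$ everywhere for an unsatisfiable input. For a satisfiable input, $\max g\ge\eta/C$.

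Theorem 2 gives $K=\Theta(m)$ and a risk gap of order $m^{-d-2}$. This proves NP-hardness at accuracy $cK^{-d-2}$. An audit with exponent $\alpha<1/(d+2)$ would decide the original formula in time

$$2^{O(m^{\alpha(d+2)})}\operatorname{poly}(t)=2^{o(t)},$$

which contradicts rETH. □
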